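# THE SEMISMOOTH NEWTON METHOD FOR QUASI-VARIATIONAL INEQUALITIES WHEN ONLY SOME GENERALIZED JACOBIANS ARE NONSINGULAR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the globalized semismooth Newton method for the KKT conditions of quasi-variational inequalities with sufficiently smooth data, based on the Fischer-Burmeister function ($p=2$) or its $p$-norm version ($1<p<2$). Its standard convergence theory requires all generalized Jacobians at the solution to be nonsingular. We assume that one of them is. For $p<2$, this alone gives convergence with R-order $p$, and with every Q-order below $p$, from all starting points in a small ball of radius $r$ around the solution, except for a fraction $r^\kappa$, $\kappa>0$. For $p=2$, the same holds under a second-order flatness condition, which is automatic for affine problems and cannot be omitted in general. The algorithm is not modified; we only fix its choice of generalized Jacobian at kinks. For analytic data, one nonsingular generalized Jacobian is also necessary for our conclusion.

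**Key Words:** Quasi-variational inequality; KKT conditions; Semismooth method; Singular generalized Jacobian; Superlinear convergence.

## 1 Introduction

Given $F:\mathbb R^n\to\mathbb R^n$ and $K:\mathbb R^n\rightrightarrows\mathbb R^n$, the *quasi-variational inequality* QVI$(K,F)$ asks for a point $x^*\in K(x^*)$ with

$$F(x^*)^T(y-x^*)\ge 0\quad\forall y\in K(x^*).$$

We take $K(x)=\{y\mid g(y,x)\le 0\}$, where $g:\mathbb R^n\times\mathbb R^n\to\mathbb R^m$ has components that are convex in $y$. Throughout, $F$ is $C^1$, $g$ is $C^2$, and $JF$ and all $\nabla^2g_i$ are locally Lipschitz.

QVIs go back to Bensoussan and Lions [2], and an early local Newton method is due to Outrata and Zowe [19]. Facchinei, Kanzow, Karl, and Sagratella [12] rewrote the KKT conditions as a nonsmooth equation $H(z)=0$ and applied the globalized semismooth Newton method of [6, 20]. Their main theorem gives a P-matrix condition under which *all* elements of the generalized Jacobian $\partial H(z^*)$ are nonsingular, so that the method converges quadratically.

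Nonsingularity of all elements is by now well understood. Dreves and Sagratella [9] gave necessary and sufficient nonsingularity conditions in terms of signs of determinants, and Izmailov and Kurennoy [17] determined the relations to other regularity notions. The property is restrictive. It forces the solution to be isolated and the active gradients to be linearly independent, and it fails in generalized Nash games as soon as a shared constraint is active [11].

Weaker assumptions have been reached by changing the method. Directions computed from the minimum function need only finitely many nonsingular matrices [7]. The LP-Newton method [10] solves a linear program per iteration and needs a piecewise error bound [15]. The active-set method of Daryina, Izmailov, and Solodov [5] needs a mild rank condition and an error bound that isolates the solution. Closest to our assumption is the work of Feng, Ding, and Li [13] on semidefinite programs. They obtain local quadratic convergence from a single, suitably chosen nonsingular element by inserting a correction step in every iteration, and they show that their method can break down without it. Corrections toward extreme points are used for polyhedral projection in [8].

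Our aim is to prove fast convergence of the uncorrected method of [12] when just one element of $\partial H(z^*)$ is known to be nonsingular. In terms of the main theorem of [12], we require one nonzero principal minor, whose index set contains the support of the multiplier, instead of positivity of all principal minors. We treat the Fischer-Burmeister function ($p=2$) together with its $p$-norm versions, and prove the following.

* Suppose that $1<p<2$, or that $p=2$ and $z^*$ is *flat* in the sense of Section 3. From all starting points within a small distance $r$ of $z^*$, except for a fraction $r^\kappa$, the method takes full Newton steps and converges to $z^*$ with R-order $p$ and every Q-order below $p$ (Theorem 3.2). No error bound or isolatedness is assumed. Flatness is automatic if the data are affine, or if all relevant principal minors are nonzero, whatever their signs.
* For $p=2$ without flatness, the same estimates hold, from all but a prescribed fraction of these starting points, at least until the error is below $\exp(-r^{-\kappa/2})$ (Theorem 3.3).
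* For analytic data, the conclusion of Theorem 3.2 is false whenever all elements of $\partial H(z^*)$ are singular (Theorem 4.1). Neither flatness nor the exceptional set can be omitted (Example 4.2).

Unlike the methods above, the uncorrected method need not converge fast from a whole neighborhood. Convergence from asymptotically dense sets is familiar for Newton's method at singular roots, see Griewank [16] and, for complementarity problems, Oberlin and Wright [18]. The rate in those results is linear.

The proof rests on the observation that each nonsmooth row of the Newton matrix evolves under one of three fixed scalar maps, which do not depend on $F$ or $g$. This lets us bound how fast the Newton matrices can approach singularity. We also borrow two classical ideas: expanding the solution of a weighted linear system by Cramer's rule, as in [3], and discarding a small set so that Newton's method outruns small divisors, as in [1].

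Section 2 describes the method and the scalar maps. Section 3 proves the main theorem and applies it to four classes of QVIs. Section 4 deals with sharpness, and Section 5 contains some final remarks.

Notation: $\|\cdot\|$ is the Euclidean or spectral norm, $JF$ the Jacobian, $\nabla F$ its transpose, and $\partial H$ Clarke's generalized Jacobian. Index sets as subscripts select components or submatrices, and the empty determinant equals 1. We write $\operatorname{adj}$ for the adjugate, $\operatorname{vol}$ for Lebesgue measure, and $s_\pm:=\max\{\pm s,0\}$. The closed ball of radius $r$ around $z^*$ is $B_r$. The letter $C$ denotes positive constants that depend only on the problem, $z^*$, and $p$, and $X\asymp Y$ means $X/C\le Y\le CX$.

## 2 The semismooth Newton method

Put $L(x,\lambda):=F(x)+\nabla_yg(x,x)\lambda$ and $h(x):=g(x,x)$. With slack variables $w$ and $z:=(x,\lambda,w)$, the KKT conditions read

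$$G(z):=\begin{pmatrix}L(x,\lambda)\\ h(x)+w\end{pmatrix}=0,\qquad \lambda\ge0,\quad w\ge0,\quad\lambda^Tw=0.$$

The $x$-part of a KKT point solves the QVI. Fix $p\in(1,2]$ and let

$$\varphi(u):=\|u\|_p-u_1-u_2,\qquad u\in\mathbb R^2.$$

This is the Fischer-Burmeister function [14] if $p=2$; for other $p$, see [4]. The KKT points are the zeros of

$$H(z):=\big(G(z),\varphi(\lambda_1,w_1),\dots,\varphi(\lambda_m,w_m)\big).$$

The function $\varphi$ is sublinear, is $C^1$ off the origin, and vanishes at the origin. Hence $\Psi:=\frac12\|H\|^2$ is $C^1$, with $\nabla\Psi(z)=V^TH(z)$ for all $V\in\partial H(z)$.

The set $\partial\varphi(0)$ is the dual unit ball shifted by $(-1,-1)$. It contains every $\partial\varphi(u)$, and in particular $(0,-1)$ and $(-1,0)$. Each $(a,b)\in\partial\varphi(u)$ satisfies

$$a\le0,\quad b\le0,\quad a+b\le 2^{1/p}-2<0,\quad\varphi(u)=au_1+bu_2.\tag{1}$$

We define the *slope* and the *weight* of $(a,b)$ by

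$$s:=\log\frac{|a|}{|b|}\in[-\infty,\infty],\qquad\theta:=\frac a{a+b}=\frac{e^s}{1+e^s}\in[0,1].$$

For $u\ne0$, we write $s(u)$ for the slope of $\nabla\varphi(u)$. An element of $\partial H(z)$ corresponds to a choice of $(a_i,b_i)\in\partial\varphi(\lambda_i,w_i)$ for each $i$. Dividing its last $m$ rows by the numbers $a_i+b_i$ turns it into

$$V(z,\theta):=\begin{pmatrix}J_xL(x,\lambda)&\nabla_yg(x,x)&0\\ Jh(x)&0&\mathrm{Id}\\ 0&\Theta&\mathrm{Id}-\Theta\end{pmatrix},\qquad\Theta:=\operatorname{diag}(\theta_1,\dots,\theta_m).$$

**Algorithm 2.1** *Globalized Semismooth Method*

(S.0): Select $z^0$, $\rho>0$, $\chi\in(0,1)$, $\sigma\in(0,\frac12)$, $\nu>2$. Put $k:=0$.

(S.1): Stop if $\nabla\Psi(z^k)=0$.

(S.2): Select $V_k\in\partial H(z^k)$. If $k\ge1$ and $(\lambda_i^k,w_i^k)=0$, reuse the pair $(a_i,b_i)$ of the previous iteration. Solve $V_kd^k=-H(z^k)$. If there is no solution, or if $\nabla\Psi(z^k)^Td^k>-\rho\|d^k\|^\nu$, put $d^k:=-\nabla\Psi(z^k)$.

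(S.3): Let $t_k$ be the largest $t\in\{1,\chi,\chi^2,\dots\}$ with $\Psi(z^k+td^k)\le\Psi(z^k)+\sigma t\nabla\Psi(z^k)^Td^k$.

(S.4): Put $z^{k+1}:=z^k+t_kd^k$, increase $k$, and return to (S.1).

For $p=2$, this is [12, Algorithm 2.2] with zero tolerance and a particular use of the freedom in choosing $V_k$.

For a KKT point $z^*$, let

$$\alpha:=\{i\mid\lambda_i^*>0\},\quad\beta:=\{i\mid\lambda_i^*=w_i^*=0\},\quad\gamma:=\{i\mid w_i^*>0\},\quad\delta:=\alpha\cup\beta.$$

Derivatives without arguments are evaluated at $z^*$. If $J_xL$ is nonsingular, we put $M:=Jh\,(J_xL)^{-1}\nabla_yg$. The result that we extend is the following.

**Theorem 2.2** ([12, Theorems 3.2 and 2.3]) *Let $p=2$, and let $z^*$ be a KKT point at which $J_xL$ is nonsingular and $M_{\delta\delta}$ is a P-matrix, i.e., has positive principal minors. Then every element of $\partial H(z^*)$ is nonsingular, and any sequence of Algorithm 2.1 that accumulates at $z^*$ converges to it quadratically.*

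We need some facts about slopes. The first estimate in (a) is well known, cf. [21].

**Lemma 2.3** *Let $f(s):=s\big((1,-e^s)\big)$ for $s\in\mathbb R$, and let $C_0:=\log\frac{4p}{p-1}$.*

*(a) For $u\neq0$, we have $|\varphi(u)|\asymp|\min\{u_1,u_2\}|$ and $e^{-|s(u)|}\asymp(|\varphi(u)|/\|u\|)^p$.*

*(b) Off the coordinate axes, $s(u)$ is a smooth function of the polar angle of $u$, with derivative bounded away from zero.*

*(c) We have $-ps_--C_0\le f(s)<\min\{0,ps\}$ and $f'(s)\ge e^{-C_0-s_+}$.*

**Proof.** Write $(a,b)=\nabla\varphi(u)$ and $\zeta:=(p-1)/p$. In (a) and (b), homogeneity allows us to assume $\|u\|=1$.

(a) The functions $\varphi$, $\min$, and $e^{-|s|}=\min\{|a|,|b|\}/\max\{|a|,|b|\}$ are continuous on the circle and vanish exactly at $(1,0)$ and $(0,1)$. As $u\to(1,0)$, we have $\varphi(u)=-u_2+O(|u_2|^p)$, $-a=(\zeta+o(1))|u_2|^p$, and $b\to-1$. The point $(0,1)$ is symmetric.

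(b) The derivative of $(a,b)$ with respect to the angle is $\mu\,(-u_2,u_1)$, where

$$\mu=(p-1)|u_1u_2|^{p-2}\|u\|_p^{1-2p}\ge1/C.$$

By (1), the derivative of $s$ is therefore $-\mu\varphi(u)/(ab)$. By (a), $ab\asymp|\varphi(u)|^p\le C|\varphi(u)|$.

(c) With $\xi:=e^{ps}/(1+e^{ps})$, evaluating $\nabla\varphi(1,-e^s)$ gives

$$e^{f(s)}=\frac{1-(1-\xi)^\zeta}{1+\xi^\zeta}.$$

The numerator lies in $[\zeta\xi,\xi]$, the denominator lies in $[1,2]$, and $\frac12e^{-ps_-}\le\xi<e^{-ps_-}$. This proves the bounds on $f$. Since $\xi'=p\xi(1-\xi)$,

$$\frac{f'(s)}{p-1}=\frac{\xi(1-\xi)^\zeta}{1-(1-\xi)^\zeta}-\frac{(1-\xi)\xi^\zeta}{1+\xi^\zeta}\ge(1-\xi)^\zeta-\frac{1-\xi}2\ge\frac{(1-\xi)^\zeta}2\ge\frac{e^{-s_+}}4.\qquad\square$$

**Lemma 2.4** *Let $V\in\partial H(z)$ have slopes $s_i$ and weights $\theta_i$, and let $V(z^+-z)=-H(z)$. Then*

$$\theta_i\lambda_i^++(1-\theta_i)w_i^+=0\quad\forall i.\tag{2}$$

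*If $s_i$ is finite, the $i$-th slope used by (S.2) at $z^+$ equals $f(s_i)$ if $\lambda_i^+>0$, equals $\tilde f(s_i):=-f(-s_i)$ if $w_i^+>0$, and equals $s_i$ otherwise.*

**Proof.** Equation (2) follows from the last identity in (1). For finite $s_i$, it says that $(\lambda_i^+,w_i^+)$ is a multiple of $(1,-e^{s_i})$. A positive multiple has slope $f(s_i)$. A negative multiple points in the direction $(-e^{-s_i},1)$, and exchanging the two coordinates changes the sign of the slope. For the zero multiple, (S.2) retains the slope. □

## 3 Convergence Conditions

We call a KKT point $z^*$ *partly regular* if $\partial H(z^*)$ contains a nonsingular matrix. To test this property, let $\mathcal I:=\{I\mid\alpha\subseteq I\subseteq\delta\}$ and

$$W_I:=\begin{pmatrix}J_xL&\nabla_yg_I\\ Jh_I&0\end{pmatrix},\qquad I\in\mathcal I.$$

Let $V^I$ be the matrix $V(z^*,\theta)$ with $\theta_i=0$ for $i\in I$ and $\theta_i=1$ otherwise, and put $\Delta_I:=\det V^I$. For slopes $s=(s_i)_{i\in\beta}$ with weights $\theta_i$, define

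$$\pi_I(s):=\prod_{i\in\beta\cap I}(1-\theta_i)\prod_{i\in\beta\setminus I}\theta_i,\qquad D(s):=\sum_{I\in\mathcal I}\pi_I(s)\Delta_I,\qquad\bar D(s):=\sum_{I\in\mathcal I}\pi_I(s)|\Delta_I|.$$

The numbers $\pi_I(s)$ are nonnegative and sum to 1. Extend the weights to $\bar\theta\in[0,1]^m$ by 0 on $\alpha$ and by 1 on $\gamma$. Every minor of $V(z^*,\bar\theta)$ is affine in each weight separately. Hence

$$\det V(z^*,\bar\theta)=D(s),\qquad\operatorname{adj}V(z^*,\bar\theta)=\sum_{I\in\mathcal I}\pi_I(s)\operatorname{adj}V^I.\tag{3}$$

**Proposition 3.1** *A KKT point $z^*$ is partly regular if and only if $W_I$ is nonsingular for some $I\in\mathcal I$. If $J_xL$ is nonsingular, then $\Delta_I=\pm\det J_xL\,\det M_{II}$ with a sign independent of $I$. In that case, $z^*$ is partly regular if and only if $\det M_{II}\ne0$ for some $I\in\mathcal I$.*

**Proof.** Up to row scaling, the elements of $\partial H(z^*)$ have the form $V(z^*,\bar\theta)$, and they include all $V^I$. By (3), one of them is nonsingular if and only if some $\Delta_I\ne0$. Eliminating $w$ and the $\lambda_i$ with $i\notin I$ shows that the kernels of $V^I$ and $W_I$ have the same dimension.

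If $J_xL$ is nonsingular, eliminating $x$ and $w$ from $V^I$ leaves the Schur complement $\Theta+(\mathrm{Id}-\Theta)M$, whose determinant is $\det M_{II}$. □

We call $z^*$ *flat* if the following holds for every $I\in\mathcal I$ for which $W_I$ has a one-dimensional kernel: for a left null vector $(\xi,\zeta)\ne0$ of $W_I$, the function $\psi_I(x,\lambda):=\xi^TL(x,\lambda)+\zeta^Th_I(x)$ satisfies

$$\nabla\psi_I(x,\lambda)-\nabla\psi_I(x^*,\lambda^*)=O\big(\|(x,\lambda)-(x^*,\lambda^*)\|^2\big).\tag{4}$$

For $C^\infty$ data, (4) just says that $\nabla^2\psi_I(x^*,\lambda^*)=0$. Every KKT point is flat if $F$ and $g$ are affine. The condition is void if all $W_I$ are nonsingular.

We can now state the main result. Here and below, assertions about iteration $k$ apply as long as $z^*$ has not been reached exactly.

**Theorem 3.2** *Let $z^*$ be a partly regular KKT point. Suppose that $1<p<2$, or that $p=2$ and $z^*$ is flat. Then, for every $\varepsilon\in(0,1)$, there is $\kappa>0$ such that for all sufficiently small $r>0$ there is a set $\Omega_r\subseteq B_r$ with*

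$$\operatorname{vol}(B_r\setminus\Omega_r)\le r^\kappa\operatorname{vol}(B_r)$$

*and the following properties. For every $z^0\in\Omega_r$ and every $k\ge0$:*

*(a) $V_k$ is nonsingular, and Algorithm 2.1 takes the Newton direction with $t_k=1$.*

*(b) $\|z^{k+1}-z^*\|\le\|z^k-z^*\|^{p-\varepsilon}$ and $\|z^k-z^*\|\le r^{(1-\varepsilon)p^k}$.*

*Whether a point of $B_r$ belongs to $\Omega_r$ depends only on the directions of its pairs $(\lambda_i,w_i)$, $i\in\beta$. If all nonzero $\Delta_I$ have the same sign, then $\Omega_r$ contains every $z\in B_r$ with*

$$|\min\{\lambda_i,w_i\}|\ge r^\kappa\|(\lambda_i,w_i)\|>0\quad\forall i\in\beta.\tag{5}$$

By Proposition 3.1, the last assertion applies when $J_xL$ is nonsingular and $M_{\delta\delta}$ has nonnegative principal minors. For the Fischer-Burmeister function without flatness, we have the following substitute.

**Theorem 3.3** *Let $p=2$, let $z^*$ be a partly regular KKT point, and let $\varepsilon,\eta\in(0,1)$. There is $\kappa>0$ such that, for all sufficiently small $r$ and all $z^0\in B_r$ outside a set of volume at most $\eta\operatorname{vol}(B_r)$, statements (a) and (b) of Theorem 3.2 hold for $k\le\kappa\log(1/r)$. In particular, one of these iterates lies within distance $\exp(-r^{-\kappa/2})$ of $z^*$.*

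The proofs use three lemmas, in which $z^*$ is partly regular. The first analyzes a single step. Put $\bar p:=3$ if $z^*$ is flat, and $\bar p:=2$ otherwise.

**Lemma 3.4** *There is a ball $U$ around $z^*$ with the following property. Let $z\in U$, let $V\in\partial H(z)$ have slopes $s_i$, and put*

$$\hat r:=\|z-z^*\|,\qquad s:=(s_i)_{i\in\beta},\qquad\tau:=\max_{i\notin\beta}e^{-|s_i|},$$

*where an empty maximum is zero. Then $\tau\le C\hat r^p$ and, for finite $s$,*

$$\hat r\le Ce^{\|s\|_\infty}\|H(z)\|.\tag{6}$$

*If $0<\hat r\le|D(s)|/C$, then $V$ is nonsingular, and $z^+:=z-V^{-1}H(z)$ satisfies*

$$\|z^+-z^*\|\le C\,\frac{\bar D(s)\hat r^2+\hat r^{\bar p}+\tau}{|D(s)|}.\tag{7}$$

**Proof.** Choose $U$ of radius less than 1, and so small that on $U$ we have $\lambda_i>|w_i|+1/C$ and $s_i<0$ for $i\in\alpha$, as well as $w_i>|\lambda_i|+1/C$ and $s_i>0$ for $i\in\gamma$. The bound on $\tau$ follows from Lemma 2.3 (a).

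Take $I\in\mathcal I$ with $\Delta_I\neq0$. Let $H^I$ consist of $G$, the $w_i$ with $i\in I$, and the $\lambda_i$ with $i\notin I$. This mapping vanishes at $z^*$ and has the nonsingular Jacobian $V^I$ there. Thus $\hat r\le C\|H^I(z)\|$ after shrinking $U$. For $i\notin\beta$, the selected variable is $\min\{\lambda_i,w_i\}$. For $i\in\beta$, its modulus is at most $\|(\lambda_i,w_i)\|$. In both cases, Lemma 2.3 (a) bounds it by $Ce^{\|s\|_\infty}|\varphi(\lambda_i,w_i)|$. This proves (6).

The weights $\theta$ of $V$ satisfy $\|\theta-\bar\theta\|_\infty\le\tau$. Hence $V(z,\theta)=V(z^*,\bar\theta)+O(\hat r)$. By (3), the assumption on $\hat r$ gives $|\det V(z,\theta)|\ge|D(s)|/2>0$. By (2), the Newton equation can be written as

$$V(z,\theta)(z^+-z^*)=\begin{pmatrix}E\\ -\Theta\lambda^*-(\mathrm{Id}-\Theta)w^*\end{pmatrix},$$

where the lower block is $O(\tau)$ and

$$E:=JG(z)(z-z^*)-G(z)=\int_0^1\big[JG(z)-JG(z^*+t(z-z^*))\big](z-z^*)\,dt=O(\hat r^2).$$

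Cramer's rule and (3) yield

$$\det V(z,\theta)\,(z^+-z^*)=\sum_{I\in\mathcal I}\pi_I(s)\operatorname{adj}V^I\begin{pmatrix}E\\0\end{pmatrix}+O(\hat r^3+\tau).$$

The terms with $\Delta_I\ne0$ add up to $O(\bar D(s)\hat r^2)$. It remains to show that the others are $O(\hat r^{\bar p})$. This is clear if $\bar p=2$, so let $z^*$ be flat.

If $\dim\ker V^I\ge2$, then $\operatorname{adj}V^I=0$. If $\dim\ker V^I=1$, each row of $\operatorname{adj}V^I$ is a left null vector of $V^I$. Denote its first $n+m$ entries by $(\xi,\zeta)$. The columns of $w_i$, $i\notin I$, show that $\zeta_i=0$ for $i\notin I$. The columns of $x$ and $\lambda_I$ then show that $(\xi,\zeta_I)$ is a left null vector of $W_I$. So $(\xi,\zeta)^TG$ is a multiple of $\psi_I$ plus a linear function. By (4) and the integral formula, $(\xi,\zeta)^TE=O(\hat r^3)$. □

The coefficient of $\hat r^2$ in (7) is large only if there is cancellation in the sum defining $D$. We measure cancellation by

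$$\omega(s):=\log\frac{\bar D(s)}{|D(s)|}\in[0,\infty],\qquad s\in\mathbb R^l,\quad l:=|\beta|.$$

**Lemma 3.5** *For $Y\ge1$ and $0<\eta\le\frac12$,*

$$\operatorname{vol}\big\{s\in[-Y,Y]^l\ \big|\ \omega(s)>l\log(1/\eta)\big\}\le5(2^l-1)(2Y)^{l-1}\eta.$$

**Proof.** Dividing $D$ by $\prod_{i\in\beta}(1-\theta_i)$ gives a polynomial $A$ in the variables $t_i=e^{s_i}$ that is affine in each of them. The same division turns $\bar D$ into the polynomial $\bar A$ whose coefficients are the moduli of those of $A$. We prove the bound for the set $\{|A|<\eta^l\bar A\}$, for all such $A$, by induction on $l$. For $l=0$, the set is empty.

Write $A=A_0+t_lA_1$, where $A_0$ and $A_1$ do not depend on $t_l$. We have $|A|\ge\eta^l\bar A$ whenever

$$|A_0|\ge\eta^{l-1}\bar A_0,\qquad|A_1|\ge\eta^{l-1}\bar A_1,\qquad|A|\ge\eta(|A_0|+t_l|A_1|).$$

By induction, each of the first two inequalities fails on a set of volume at most $5(2^{l-1}-1)(2Y)^{l-1}\eta$. The third can fail only if $A_0A_1\ne0$ and

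$$\tanh\Big(\tfrac12\big|s_l-\log|A_0/A_1|\big|\Big)<\eta.$$

This confines $s_l$ to an interval of length $4\operatorname{artanh}\eta\le5\eta$. Adding the three volumes completes the induction. □

An *orbit* is a finite sequence $s^0,\dots,s^k$ in $\mathbb R^l$ in which every $s_i^{j+1}$ is the image of $s_i^j$ under $f$, $\tilde f$, or the identity. Which maps occur in the algorithm depends on the problem, so we control all choices at once.

**Lemma 3.6** *For each $R\ge1$, there is a measurable set $\Sigma_R\subseteq[-R,R]^l$ with $\operatorname{vol}([-R,R]^l\setminus\Sigma_R)\le Ce^{-R/2}$ such that every orbit with $s^0\in\Sigma_R$ satisfies*

$$\|s^k\|_\infty\le CRp^k,\qquad\sum_{j=0}^kp^{-j}\omega(s^j)\le CR.\tag{8}$$

*If all nonzero $\Delta_I$ have the same sign, we can take $\Sigma_R=[-R,R]^l$.*

**Proof.** Define the *loss* $\ell_i^j$ to be $(s_i^j)_+$, $(s_i^j)_-$, or $0$, according as $f$, $\tilde f$, or the identity is applied to $s_i^j$. By Lemma 2.3 (c), the applied map has derivative at least $\exp(-C_0-\ell_i^j)$ at $s_i^j$, and

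$$|s_i^{j+1}|\le p\big(|s_i^j|-\ell_i^j\big)+C_0.$$

Divide by $p^{j+1}$ and sum over $j$. For $s^0\in[-R,R]^l$, this gives

$$p^{-k}|s_i^k|+\sum_{j<k}p^{-j}\ell_i^j\le R+\frac{C_0}{p-1}.$$

The first bound in (8) follows. For the total losses $\Lambda_k:=\sum_{j<k}\sum_i\ell_i^j$, exchanging the order of summation gives

$$\sum_{j=0}^kp^{-j}\Lambda_j\le\frac1{p-1}\sum_i\sum_{j<k}p^{-j}\ell_i^j\le CR.\tag{9}$$

Put $C_1:=l(C_0+\log6)+1$. Let $\Sigma_R$ consist of those $s^0\in[-R,R]^l$ for which

$$\omega(s^k)\le l\,(R+C_1k+2\Lambda_k)\tag{10}$$

holds for every $k\ge0$ and each of the $3^{lk}$ choices of maps. The second bound in (8) follows from (9) and (10). If the nonzero $\Delta_I$ have the same sign, then $\omega\equiv0$, and no point is excluded.

To estimate the excluded volume, fix $k$, a choice of maps, and an integer $N\ge0$. Let $X$ be the set of points $s^0$ in the cube that violate (10) and satisfy $N\le\Lambda_k<N+1$. The mapping $s^0\mapsto s^k$ acts coordinatewise by smooth, strictly increasing functions. It is therefore injective, and on $X$ its Jacobian determinant is at least $\exp(-lC_0k-N-1)$. It maps $X$ into the set of Lemma 3.5 with $Y=CRp^k$ and $\eta=\exp(-R-C_1k-2N)$. Since $p\le2$,

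$$\operatorname{vol}(X)\le CR^l\,2^{lk}\exp(lC_0k-C_1k-N-R)=CR^l\,3^{-lk}e^{-k-N-R}.$$

Summing over the choices of maps, over $N$, and over $k$ gives at most $CR^le^{-R}\le Ce^{-R/2}$. □

**Proof of Theorems 3.2 and 3.3.** We distinguish Case A, in which $\bar p>p$, from Case B, in which $\bar p=p=2$. The assumptions of Theorem 3.2 describe exactly Case A. We may decrease $\varepsilon$ so that $2\varepsilon<\min\{p-1,\nu-2\}$ and, in Case A, $\varepsilon\le\bar p-p$.

Put $T:=\log(1/r)$, and let $1\le R\le\kappa_0T$. The constant $\kappa_0>0$ will be taken sufficiently small, independently of $r$ and $R$. This also makes $r\le e^{-1/\kappa_0}$ small. Let $\Omega$ be the set of $z\in B_r$ whose pairs $(\lambda_i,w_i)$, $i\in\beta$, are nonzero and have their slope vector in $\Sigma_R$.

*Step 1: the volume of $\Omega$.* The ball $B_r$ is invariant under rotations of each pair $(\lambda_i,w_i)$, $i\in\beta$. For $z$ uniformly distributed in $B_r$, the polar angles of these pairs are thus independent and uniform. By Lemma 2.3 (b), the slope vector has a density bounded by $C$. By Lemma 2.3 (a), each event $|s_i|>R$ has probability at most $Ce^{-R/p}$. Together with Lemma 3.6, this gives

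$$\operatorname{vol}(B_r\setminus\Omega)\le Ce^{-R/2}\operatorname{vol}(B_r).\tag{11}$$

*Step 2: full Newton steps.* Let $z^0\in\Omega$, and consider the iteration $z^{k+1}=z^k-V_k^{-1}H(z^k)$, with $V_k$ as in (S.2). Write $r_k$, $s^k$, $\tau_k$ for the quantities $\hat r$, $s$, $\tau$ of Lemma 3.4 at $z^k$.

Suppose that $z^0,\dots,z^k$ exist and lie in $U$. By Lemma 2.4, $s^0,\dots,s^k$ is an orbit. Since $\bar D(s)\ge e^{-l\|s\|_\infty}/C$, we obtain $|D(s^k)|^{-1}\le\exp(CRp^k)$ from (8).

Finite slopes with $i\in\alpha$ are updated by $f$, and those with $i\in\gamma$ by $\tilde f$. Infinite slopes with $i\notin\beta$ remain infinite by (2). Lemma 2.3 (c) therefore gives $\tau_{j+1}\le\tau_j^p$ for $j<k$, and so $\tau_k\le(Cr^p)^{p^k}$.

Combining these bounds with Lemma 3.4, we find a constant $C_2$ such that $\Gamma_k:=\exp(C_2Rp^k)$ satisfies

$$\tau_k\le\Gamma_k\,r^{p^{k+1}},\qquad r_k\le\Gamma_k\|H(z^k)\|.\tag{12}$$

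Moreover, if $\Gamma_kr_k\le1$, then $V_k$ is nonsingular and

$$r_{k+1}\le\Gamma_kr_k^p,\tag{13}$$

$$r_{k+1}\le C_2e^{\omega(s^k)}r_k^2+\Gamma_kr_k^{\bar p}+\Gamma_k\tau_k.\tag{14}$$

Define $T_0:=T-2C_2R$ and

$$T_{k+1}:=\begin{cases}T_k-p^{-k-1}\big(\omega(s^k)+\log(C_2+2)\big)&\text{in Case A},\\ T_k-C_2R/2&\text{in Case B}.\end{cases}$$

In Case B, we consider only $k\le\kappa_0T/R$. Then $T_{k+1}\ge(1-C\kappa_0)T$ in both cases, where Case A uses (8). For small $\kappa_0$, we thus have $T_{k+1}\ge(1-\varepsilon)T$ and $C_2R\le\varepsilon T/2$.

We show by induction that $z^k$ exists and satisfies

$$r_k\le\exp(-p^kT_k)\le r^{(1-\varepsilon)p^k}.\tag{15}$$

In particular, this keeps the iterates in $U$. The case $k=0$ is clear. Assume (15) up to index $k$. Since $\varepsilon<\frac12$,

$$\Gamma_k\le\exp(\varepsilon Tp^k/2)\le r_k^{-\varepsilon}.\tag{16}$$

Hence $\Gamma_kr_k\le1$, the next iterate exists, and (13) and (14) hold. In Case B, (13) immediately gives (15) for $k+1$. In Case A, (16) and (12) give

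$$\Gamma_kr_k^{\bar p}\le r_k^p,\qquad\Gamma_k\tau_k\le\exp\big(2C_2Rp^k-p^{k+1}T\big)\le\exp(-p^{k+1}T_0).$$

Since $T_k\le T_0$, it follows from (14) that

$$r_{k+1}\le(C_2+2)\,e^{\omega(s^k)}\exp(-p^{k+1}T_k)=\exp(-p^{k+1}T_{k+1}).$$

This completes the induction. By (13) and (16), we also have $r_{k+1}\le r_k^{p-\varepsilon}$. So the full-step iterates satisfy (b).

*Step 3: acceptance of the steps.* By (12) and (16), $\|H(z^k)\|\ge r_k^{1+\varepsilon}$. As $V_k$ is nonsingular, the algorithm does not stop unless $z^k=z^*$. The Newton direction satisfies $\|d^k\|\le2r_k$. Since $2+2\varepsilon<\nu$, for small $r$ we have

$$\nabla\Psi(z^k)^Td^k=-\|H(z^k)\|^2\le-r_k^{2+2\varepsilon}\le-\rho\|d^k\|^\nu.$$

Since $2\varepsilon<p-1$, for small $r$ we also have

$$\|H(z^{k+1})\|\le Cr_k^{p-\varepsilon}\le Cr_k^{p-1-2\varepsilon}\|H(z^k)\|\le\sqrt{1-2\sigma}\,\|H(z^k)\|.$$

This is the test in (S.3) with $t=1$. Hence Algorithm 2.1 generates the full-step iterates, and (a) holds.

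*Step 4: the choice of $R$.* For Theorem 3.2, take $R:=\kappa_0T$, $\Omega_r:=\Omega$, and $\kappa:=\kappa_0/3$. For small $r$, the volume bound follows from (11). By Lemma 2.3 (a), condition (5) implies $|s_i|\le2\kappa T+C\le R$ for $i\in\beta$ and small $r$. The last assertion of the theorem therefore follows from that of Lemma 3.6.

For Theorem 3.3, fix $R$ so that the factor in (11) is at most $\eta$, and put $\kappa:=\kappa_0/R$. For $k=\lfloor\kappa T\rfloor$ and $T\ge4$, (15) gives $r_k\le\exp(-2^{\kappa T})\le\exp(-r^{-\kappa/2})$. □

Under the P-matrix condition of Theorem 2.2, all $\Delta_I$ are nonzero and have the same sign. Then $|D|\ge\min_I|\Delta_I|>0$ for all slopes, finite or not. Thus (3) recovers the nonsingularity theorem of [12], and (7) gives Q-order $p$ on a whole neighborhood.

We next revisit the three problem classes of [12], whose matrix computations we reuse, and add a fourth. A multiplier $\lambda^*$ is called *extreme* if it is an extreme point of the polyhedron of all multipliers at $x^*$. Equivalently, the gradients $\nabla_yg_i$, $i\in\alpha$, are linearly independent. This polyhedron lies in $\mathbb R^m_+$, so *an extreme multiplier exists whenever a multiplier exists*. Extreme points also serve as a source of nonsingular Jacobians in [8].

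### 3.1 Moving Set Case

Let $g(y,x)=q(y-c(x))$, where $q$ and $c$ have locally Lipschitz second derivatives and each $q_i$ is convex. Put $S:=\mathrm{Id}-Jc(x^*)$. The assumptions of [12, Theorem 3.3] imply that $JF(x^*)S^{-1}$ is positive definite, and they include linear independence of all active gradients. The following result needs no constraint qualification. Positive definite matrices need not be symmetric.

**Corollary 3.7** *Let $z^*$ be a KKT point with an extreme multiplier. If $S$ is nonsingular and $JF(x^*)S^{-1}$ is positive definite, then $z^*$ is partly regular. If, in addition, $q$ is affine, then $z^*$ is flat.*

**Proof.** Evaluate the derivatives of $q$ at $x^*-c(x^*)$. The matrix

$$A:=J_xL\,S^{-1}=JF\,S^{-1}+\sum_i\lambda_i^*\nabla^2q_i$$

is positive definite, and so is $A^{-1}$. Since $Jh=Jq\,S$, we have $M_{II}=Jq_I\,A^{-1}\nabla q_I$. The columns of $\nabla q_\alpha$ are independent, so $M_{\alpha\alpha}$ is nonsingular and Proposition 3.1 applies.

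A left null vector $(\xi,\zeta)$ of $W_I$ satisfies $\xi^T=-\zeta^TJq_IA^{-1}$ and $\zeta^TM_{II}=0$. Positive definiteness gives $\nabla q_I\zeta=0$, and hence $\xi=0$. For affine $q$, the function $\psi_I=\zeta^Tq_I(x-c(x))$ is therefore constant. □

### 3.2 Constraints with Variable Right-hand Side

Let $g(y,x)=q(y)-c(x)$ with convex $q_i$, and let $\mu(A)$ be the least eigenvalue of the symmetric part of $A$. The smallness condition of [12, Theorem 3.4] involves all active constraints. We need it only for those with positive multipliers.

**Corollary 3.8** *Let $z^*$ be a KKT point with $JF(x^*)$ positive definite. Suppose that $\alpha=\emptyset$ or*

$$\|Jc_\alpha\|\,\|(J_xL)^{-1}\|\,\|Jq_\alpha\|<\mu\big(Jq_\alpha(J_xL)^{-1}\nabla q_\alpha\big).$$

*Then $z^*$ is partly regular. It is also flat if $F$, $q$, and $c$ are affine.*

**Proof.** The matrix $J_xL=JF+\sum_i\lambda_i^*\nabla^2q_i$ is positive definite. The assumption makes $M_{\alpha\alpha}=(Jq_\alpha-Jc_\alpha)(J_xL)^{-1}\nabla q_\alpha$ positive definite or empty, so Proposition 3.1 applies. For affine data, every $\psi_I$ is affine. □

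### 3.3 Bilinear Constraints

Suppose that each $g_i(y,x)$ is either a convex function $q_i(y)$ or has the form $x^TQ_iy-c_i$, with $Q_i$ symmetric and positive semidefinite. Here the linear independence assumption of [12, Theorem 3.6] is not needed for partial regularity.

**Corollary 3.9** *A KKT point $z^*$ with an extreme multiplier and positive definite $JF(x^*)$ is partly regular.*

**Proof.** The matrix $J_xL$ is the sum of $JF$ and positive semidefinite matrices, so it is positive definite. Each $\nabla h_i$ equals $\nabla_yg_i$ or $2\nabla_yg_i$. Up to row scaling, $M_{\alpha\alpha}$ is thus the positive definite matrix $\nabla_yg_\alpha^T(J_xL)^{-1}\nabla_yg_\alpha$. □

### 3.4 Shared Constraints

In the QVI formulation of a generalized Nash game, a constraint shared by several players produces several identical components of $h$. If it is active, $W_\delta$ has two equal rows, and Theorem 2.2 does not apply. Call $I$ *simple* if the functions $h_i$, $i\in I$, are pairwise different. If $\alpha$ is simple, at most one player has a positive multiplier for each shared constraint. Both parts of the next result hold for general $F$ and $g$.

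**Proposition 3.10** *(a) Let $z^*$ be a KKT point. If $\alpha$ is simple and $W_I$ is nonsingular for all simple $I\in\mathcal I$, then $z^*$ is partly regular and flat.*

*(b) For almost every $v\in\mathbb R^n$, a KKT point of QVI$(K,F-v)$ is partly regular if and only if the gradients $\nabla h_i(x^*)$, $i\in\alpha$, are linearly independent.*

**Proof.** (a) The matrix $W_\alpha$ is nonsingular. If $W_I$ has a one-dimensional kernel, then $h_i=h_j$ for two indices $i,j\in I$. Up to scaling, the left null vector takes the difference of the corresponding rows, so $\psi_I\equiv0$.

(b) If the gradients are dependent, every $W_I$ is singular. For the converse, fix $I\subseteq\{1,\dots,m\}$. The pairs $(x,\lambda)$ for which $h_I(x)=0$, $Jh_I(x)$ has full row rank, and $\lambda_i=0$ for $i\notin I$ form an $n$-dimensional manifold. By Sard's theorem for $C^1$ mappings between manifolds of equal dimension, almost every $v$ is a regular value of the restriction of $L$ to each of these finitely many manifolds. At a KKT point with independent gradients, regularity for $I=\alpha$ means that $W_\alpha$ is nonsingular. □

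As an illustration, take the well-known game in which two players minimize $(x_1-1)^2$ and $(x_2-\frac12)^2$ subject to $x_1+x_2\le1$. Its equilibria form a segment, and all entries of $M$ equal $\frac12$. The KKT point with $x^*=(\frac12,\frac12)$ and $\lambda^*=(1,0)$ is partly regular and flat. By Theorem 3.2, for small $r$ the Fischer-Burmeister method converges to it R-quadratically from every point of $B_r$ that satisfies (5).

## 4 Sharpness of the Results

We first show that, for analytic data, partial regularity is needed even for the first step to be fast.

**Theorem 4.1** *Let $F$ and $g$ be real analytic, let $p\in(1,2]$ and $\varepsilon>0$, and let $z^*$ be a KKT point that is not partly regular. Let $A_r$ be the set of $z\in B_r$ for which some nonsingular $V\in\partial H(z)$ satisfies*

$$\|z-V^{-1}H(z)-z^*\|\le\|z-z^*\|^{1+\varepsilon}.$$

*Then $\operatorname{vol}(A_r)/\operatorname{vol}(B_r)\to0$ as $r\to0$.*

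**Proof.** By dominated convergence, it suffices to show for almost every $v$ in the unit ball that $z^*+rv\notin A_r$ for all small $r$.

Let $\tilde H$ be obtained from $H$ by deleting the components $\varphi(\lambda_i,w_i)$, $i\in\beta$. This mapping is $C^1$ near $z^*$. For $s\in\mathbb R^l$, the matrix $V(z^*,\bar\theta)$ is singular, while its $l$ rows belonging to the deleted components are independent. Hence there is $\xi(s)\ne0$ such that $\xi(s)^TJ\tilde H(z^*)$ is a combination of these $l$ rows. Gaussian elimination with a fixed pivoting rule gives a Borel measurable choice of $\xi(s)$. Put

$$\psi_s(v):=\xi(s)^T\big(\tilde H(z^*+v)-J\tilde H(z^*)v\big).$$

This function does not depend on the $w_\beta$-components of $v$.

Suppose that $\psi_s$ does not vanish identically near 0. Then there is a function $\psi_s^0$, positively homogeneous of some degree $j>1$ and nonzero almost everywhere, such that

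$$\psi_s(rv)=r^j\psi_s^0(v)+o(r^j),\qquad\nabla\psi_s(rv)=r^{j-1}\nabla\psi_s^0(v)+o(r^{j-1})\tag{17}$$

as $r\downarrow0$. Indeed, if $p<2$ and $\xi(s)$ has a nonzero entry at one of the $\varphi$-components, then $j=p$, and $\psi_s^0$ is a nontrivial linear combination of the functions $|w_i|^p$, $i\in\alpha$, and $|\lambda_i|^p$, $i\in\gamma$. Otherwise, $\psi_s$ is analytic near 0, and $\psi_s^0$ is its lowest nonzero homogeneous Taylor term.

Consider those $v$ whose pairs with $i\in\beta$ are off the coordinate axes, and let $s=s(v)$ be their slope vector. By Lemma 2.3 (b), replacing the coordinates $w_\beta$ by $s$ is a local diffeomorphism. Since $\psi_s^0$ is independent of $w_\beta$, Fubini's theorem shows that almost every $v$ satisfies one of two alternatives: $\psi_{s(v)}\equiv0$ near 0, or $\psi^0_{s(v)}(v)\ne0$.

Fix such a $v$, and let $z=z^*+rv$ with small $r$. Then $\partial H(z)=\{JH(z)\}$, and the slope vector at $z$ is $s=s(v)$. By the choice of $\xi(s)$, a nontrivial combination of the rows of $JH(z)$ equals $\nabla\psi_s(rv)^T$. In the first alternative, $JH(z)$ is therefore singular.

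In the second alternative, apply this combination to the Newton equation

$$JH(z)(z^+-z^*)=JH(z)(z-z^*)-H(z).$$

The deleted components of the right-hand side vanish by (1). With (17) and Euler's identity, we obtain

$$\nabla\psi_s(rv)^T(z^+-z^*)=r\nabla\psi_s(rv)^Tv-\psi_s(rv)=(j-1)r^j\psi_s^0(v)+o(r^j).$$

Since $\nabla\psi_s(rv)=O(r^{j-1})$, the ratio $\|z^+-z^*\|/r$ stays bounded away from zero. In both alternatives, $z\notin A_r$ for small $r$. □

For analytic data and $1<p<2$, the conclusion of Theorem 3.2 thus holds *if and only if* $z^*$ is partly regular. The next example concerns the remaining restrictions in that theorem.

**Example 4.2** Let $n=m=1$, $F(x)=x^2$, and $g(y,x)=-y$, so that $G(z)=(x^2-\lambda,\,w-x)$. The only KKT point is $z^*=0$. It is partly regular because $W_{\{1\}}$ is nonsingular. It is not flat, since $W_\emptyset=0$ and $\psi_\emptyset=x^2-\lambda$. There is no Lipschitzian error bound, as $\|H(x,0,x)\|=x^2$ for $x>0$. Theorem 3.2 nevertheless applies for every $p<2$.

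Consider full Newton steps from a point with $x_0>0$ and finite slope, writing iteration counters as subscripts. Put $u_k:=e^{-s_k}$ and $v_k:=u_k/x_k$. The Newton equations are

$$\lambda_{k+1}=2x_kx_{k+1}-x_k^2,\qquad w_{k+1}=x_{k+1},\qquad\lambda_{k+1}=-u_kw_{k+1}.$$

They give $x_{k+1}=x_k/(2+v_k)>0$. By Lemmas 2.4 and 2.3 (c), we have $u_{k+1}<\min\{1,u_k^p\}$, and so

$$v_{k+1}\le u_k^{p-1}v_k(2+v_k).\tag{18}$$

If $v_k\le1$ and $u_k^{p-1}\le\frac16$ for one index $k$, then $v_k$ is at least halved in every later step. In that case $x_{k+1}/x_k\to\frac12$, and the conclusion of Theorem 3.2 fails.

*Flatness cannot be omitted for $p=2$.* Here $u_k\le u_1^{2^{k-1}}$ for $k\ge1$, with $u_1<1$. If $v_k>1$ for all large $k$, then (18) gives $3v_{k+1}\le u_k(3v_k)^2$. The positive numbers $2^{-k}\log(3v_k)$ would then decrease by at least $\frac14\log(1/u_1)$ in each step, which is impossible. Hence $x_{k+1}/x_k\to\frac12$ for almost every starting point with $x_0>0$.

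*The exceptional set cannot be omitted for any $p$.* Let $x_0,w_0\in[r/4,r/2]$ and $0<|\lambda_0|\le r^{1+1/p}/C$. For large $C$ and small $r$, Lemma 2.3 (a) gives $u_0\le x_0$ and $u_0^{p-1}\le\frac16$. So again $x_{k+1}/x_k\to\frac12$. These starting points fill a fraction of order $r^{1/p}$ of $B_r$. The bound $r^\kappa$ in Theorem 3.2 is therefore optimal up to the value of the exponent.

## 5 Final Remarks

Nonsingularity of the whole generalized Jacobian gives fast convergence from every nearby point. If a vanishing fraction of starting points may be discarded, one nonsingular element is enough for $1<p<2$, and for analytic data this condition is exact.

The Fischer-Burmeister function is the borderline member of the family. Its weights can approach 0 or 1 at the same doubly exponential speed at which Newton's method converges. This is why flatness enters, although its absence becomes visible, from most nearby starting points, only at the accuracy given in Theorem 3.3.

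Our results are local. They do not say that an arbitrary sequence accumulating at a partly regular point enters one of the sets $\Omega_r$. We have not tried to optimize $\kappa$, and we have not studied the effect of rounding errors on the possibly ill-conditioned Newton systems.
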